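\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\V{\mathcal V}
\def\G{\mathcal G}
\def\supp{\operatorname{supp}}

\title{A Keller--Osserman criterion for global null controllability of the one-dimensional heat equation with concentrated masses and reactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the semilinear heat equation on an interval whose heat capacity, outside the control region, is an arbitrary finite measure. Dynamic boundary conditions correspond to an atom at each end. The absorption may depend on the position. It is odd, convex on the positive half-line and mildly regular at zero. We assume that it either satisfies Osgood's condition uniformly or is entire with nonnegative Taylor coefficients. We prove that the system is then globally null controllable in arbitrarily small time if and only if no stationary solution issued from an end blows up before entering the control region. This gives exact thresholds: the Keller--Osserman integral for the uniform rod, the logarithmic exponent $1+1/d$ for a $d$-regular mass distribution, and a series condition for power reactions on geometrically decreasing point masses. We also show that every absorption carried by a given set is controllable exactly when, on each side of the control region, that set is well ordered by the distance to the region.
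\end{abstract}

\section{Introduction}\label{sec1}

A rod whose ends touch well-stirred reservoirs obeys the heat equation with the dynamic boundary conditions
$$\partial_t y(t,j)+(-1)^{j+1}\partial_x y(t,j)=0,\qquad j=0,1.$$
These conditions say that the heat capacity has an atom at each end. Ait Ben Hassi, Jakhoukh, Maniar and Zouhair \cite{AJMZ} proved by a Carleman estimate that such a rod, with bounded potentials, is null controllable from any interior interval. They proposed the semilinear problem as a next step. Once capacity and reaction may concentrate, that problem involves both how fast the reaction grows and where it is located. Our aim is to determine how these two features together decide controllability.

Much is known for a uniform medium with Dirichlet conditions and the reaction $Ky\log^q(2+|y|)$. Global null controllability in any time was proved for $q<3/2$ by Fern\'andez-Cara and Zuazua \cite{FCZ}, for $q<2$ by Le Balc'h \cite{LB26}, and for $q=2$ by Chorfi, Et-tahri and Maniar \cite{CEM}. These results hold in every dimension and for both signs of $K$. The last two rest on Carleman estimates fitted to the logarithmic form of the reaction. For $K>0$ and $q>2$ the property fails, see \cite{AT,CEM}. The reason is the Keller--Osserman phenomenon \cite{Ke,Os}: a stationary solution that blows up at a finite distance shields part of the domain from every control. The cubic source has no such barrier, and L\"u and Wang \cite{LW} controlled it in one dimension.

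Less is known when the medium is not uniform. Reactions on the boundary were treated under Lipschitz or slightly superlinear growth in \cite{MMS,FGGP}. The results on rough coefficients \cite{AE,MRR} and on interior point masses \cite{HM,AB} concern linear equations. We know of no earlier necessary and sufficient condition for the semilinear problem in a general medium.

Let $\omega=(\alpha,\beta)$ with $0<\alpha<\beta<1$. Let $m$ be a finite positive Borel measure on $[0,1]$ such that $m\ge c_0\,dx$ on $\omega$ for some $c_0>0$. Nothing more is assumed outside $\omega$. We consider the system
\begin{equation}\label{sys}
\begin{cases}
\big(\partial_t y+g(x,y)\big)\,m-\partial_{xx}y=1_\omega v\,m &\text{in }(0,T)\times[0,1],\\
y(0,\cdot)=y_0\in L^\infty(m).
\end{cases}
\end{equation}
The equation means that, for almost every $t$ and all $\phi\in H^1(0,1)$,
\begin{equation}\label{weak}
\int_{[0,1]}\big(\partial_t y+g(x,y)-1_\omega v\big)\phi\,dm+\int_0^1\partial_x y\,\phi'\,dx=0 .
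\end{equation}
For $m=dx+\delta_0+\delta_1$ this is the semilinear heat equation with the boundary conditions
$$\partial_t y(t,j)+(-1)^{j+1}\partial_x y(t,j)+g(j,y(t,j))=0,\qquad j=0,1.$$
Interior atoms are point masses, and $m$ may also be a Cantor measure. A measurable conductivity that is bounded above and below can be removed by a change of the variable $x$.

We call \eqref{sys} \emph{globally null controllable in small time} if for every $T>0$ and every $y_0\in L^\infty(m)$ there is a bounded control $v$ whose solution is bounded on $[0,T]$ and satisfies $y(T,\cdot)=0$.

\section{Results}\label{sec2}

A Borel function $g:[0,1]\times\R\to\R$ is called an \emph{absorption} if it has the following properties.
\begin{itemize}
\item For every $x$, the function $g(x,\cdot)$ is odd, and it is nonnegative and convex on $[0,\infty)$.
\item For every $R>0$, $\sup_x g(x,R)<\infty$.
\item There are a bounded function $a$ and constants $C,\kappa>0$ such that
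\begin{equation}\label{zero}
|g(x,r)-a(x)r|\le C|r|^{1+\kappa}\qquad\text{for }|r|\le1 .
\end{equation}
\end{itemize}
An absorption is nondecreasing and locally Lipschitz in $r$, uniformly in $x$, and $a\ge0$. We treat two classes of absorptions.
\begin{enumerate}
\item[(A)] The function $g_0(r)=\inf_x g(x,r)$, $r\ge0$, satisfies Osgood's condition $\int^\infty dr/g_0(r)<\infty$.
\item[(B)] $g(x,r)=\sum_{n\ge0}c_n(x)r^{2n+1}$ for all $r\in\R$, with $c_n\ge0$.
\end{enumerate}
In class (A) the reaction acts everywhere and need not be smooth. In class (B) it is analytic, and it may be concentrated on any set.

For $A>0$, let $Y_A^-$ and $Y_A^+$ be the maximal solutions of
\begin{align*}
Y^-_A(x)&=A+\int_{[0,x)}(x-\xi)\,g(\xi,Y_A^-(\xi))\,dm(\xi),\\
Y^+_A(x)&=A+\int_{(x,1]}(\xi-x)\,g(\xi,Y_A^+(\xi))\,dm(\xi).
\end{align*}
These are the stationary solutions that start from an end of the rod at temperature $A$. Our criterion is the following condition.
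\begin{enumerate}
\item[(S)] For every $A>0$, $Y_A^-$ is finite on $[0,\alpha]$ and $Y_A^+$ is finite on $[\beta,1]$.
\end{enumerate}

\begin{theorem}\label{main}
Let $g$ be an absorption of class {\rm(A)} or {\rm(B)}. Then \eqref{sys} is globally null controllable in small time if and only if {\rm(S)} holds. Condition {\rm(S)} is necessary for every absorption.
\end{theorem}

In each class we prove more than sufficiency.

\begin{theorem}\label{thmA}
Let $g$ be an absorption of class {\rm(A)} that satisfies {\rm(S)}, and let $T>0$. For every $\varepsilon>0$ there is a single bounded control such that $\|y(T)\|_\infty\le\varepsilon$ for all $y_0\in L^\infty(m)$. Moreover, every $y_0$ can be driven exactly to zero at time $T$ by a control whose $L^\infty$ norm is bounded independently of $y_0$.
\end{theorem}

\begin{theorem}\label{thmB}
Let $g(x,r)=\sum_{n\ge1}c_n(x)r^n$ with real Borel coefficients of any sign. Assume that $g^\#(x,r)=\sum_{n\ge1}|c_n(x)|r^n$ is bounded on $[0,1]\times[0,R]$ for every $R$, and that $g^\#$ satisfies {\rm(S)}. Let $T>0$, let $y_0\in L^\infty(m)$, and let $y^*$ be a bounded uncontrolled solution on $[0,T]$. Then there is a bounded control whose solution is bounded on $[0,T]$ and satisfies $y(T)=y^*(T)$.
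\end{theorem}

Condition (S) can be made explicit. In the next two statements, ``controllable'' stands for globally null controllable in small time.

\begin{corollary}\label{cor1}
\begin{enumerate}
\item[(a)] {\rm(Dynamic boundary conditions.)} Let $m=dx+\delta_0+\delta_1$. Let $g$ be an absorption of class {\rm(A)} with $g(x,r)=f(r)$ for $0<x<1$, and put $F(r)=\int_0^rf$. The system is controllable if and only if
$$\int^\infty\frac{dr}{\sqrt{F(r)}}=\infty .$$
\item[(b)] {\rm(Fractal masses.)} Let $0<d\le1$. Assume that the restrictions of $m$ to $[0,\alpha]$ and $[\beta,1]$ are nonzero and $d$-regular: each gives mass comparable to $\rho^d$ to the intervals of radius $\rho\le1$ centered on its support. Let $g=r\log^q(e+|r|)$ with $q>1$. The system is controllable if and only if
$$q\le1+\frac1d .$$
\item[(c)] {\rm(Reacting point masses.)} Let $0<x_1<x_2<\dots<\alpha$, $\ell_k=x_{k+1}-x_k$ and $m_k>0$. Assume $m_{k+1}\le\theta m_k$ and $\ell_{k+1}\le\theta\ell_k$ for some $\theta<1$. Let $m=dx+\sum_km_k\delta_{x_k}$. Let $g=r^p$ at the points $x_k$, where $p\ge3$ is an odd integer, and let $g=0$ elsewhere. The system is controllable if and only if
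$$\sum_{k\ge1}p^{-k}\log\frac1{m_k\ell_k}=\infty .$$
The same criterion holds for every real $p>1$ when $m=1_\omega dx+\sum_km_k\delta_{x_k}$ and $g=|r|^{p-1}r$.
\end{enumerate}
\end{corollary}

For instance, in (a) an absorption $f(r)\sim r(\log r)^2(\log\log r)^s$ is controllable exactly when $s\le2$. In (b), the middle-third Cantor measure moves the critical exponent from $2$ to $1+\log3/\log2$.

\begin{corollary}\label{cor2}
Let $c\ge0$ be a bounded Borel function, and let $\Sigma$ be the support of the measure $c\,m$. The following assertions are equivalent.
\begin{enumerate}
\item[(i)] The system with $g=c(x)f(r)$ is controllable for every absorption $f$.
\item[(ii)] $\Sigma\cap[0,\alpha]$ contains no strictly increasing infinite sequence, and $\Sigma\cap[\beta,1]$ contains no strictly decreasing one.
\end{enumerate}
Under {\rm(ii)}, the system is also controllable for every real entire $f$ with $f(0)=0$, whatever its sign and growth.
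\end{corollary}

The necessity of (S) is the classical barrier argument, as in \cite{AT}. For Theorem \ref{thmB} we solve the equation in the space variable, in a Gevrey class. This idea goes back, for semilinear equations, to Guo and Littman \cite{GL}; see also \cite{LR} and the flatness method of \cite{MRR}. The new point is a family of Banach algebra norms in which the stationary equation is an exact majorant, so that no smallness is needed.

The global part of Theorem \ref{thmA} uses neither a Carleman estimate nor unique continuation. Near a very large steady state the system forgets its initial datum almost instantly. The Borsuk--Ulam theorem then selects, among the controls that cause this loss of memory, one that brings the state back near zero. Leaving the origin in order to return is the principle of Coron's return method \cite{Co}, and large states combined with an ODE comparison appear in \cite{LB20}. We are not aware of an earlier use of the topological argument for this purpose.

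Section \ref{sec3} contains the functional setting. Section \ref{sec4} gives the sideways construction and proves Theorem \ref{thmB}. Theorems \ref{main} and \ref{thmA} are proved in Section \ref{sec5}, and the corollaries in Section \ref{sec6}.

\section{Well-posedness of the system}\label{sec3}

We use the standard setting for Krein strings \cite{KK}. Functions in $H^1(0,1)$ are extended continuously to $\R$ by constants. Put $H=L^2(m)$ and
$$V=\{w\in H^1(0,1):\ w\text{ is affine on each component of }\R\setminus\supp m\}.$$
The space $V$ embeds injectively and densely in $H$. For $w\in V$, the norm $\|w\|_\infty$ of $L^\infty(m)$ equals $\max_{[0,1]}|w|$. The form $\int_0^1|w'|^2dx$ with domain $V$ is closed in $H$. Its operator $L$ is self-adjoint and nonnegative, and
\begin{equation}\label{L}
Lw=f\quad\Longleftrightarrow\quad-w''=f\,m\ \text{ in }\mathcal D'(\R).
\end{equation}
The semigroup $e^{-tL}$ is a contraction on $L^\infty(m)$, by the Beurling--Deny criterion. The spectral theorem gives
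\begin{equation}\label{smooth}
\|\partial_xe^{-tL}f\|_{L^2(0,1)}\le t^{-1/2}\|f\|_H .
\end{equation}

By a solution of
\begin{equation}\label{abs}
\partial_ty+Ly+g(\cdot,y)=F,\qquad F\in L^2(0,T;H),
\end{equation}
we mean a bounded mild solution in $C([0,T];H)$. By maximal regularity it belongs to $C((0,T];V)\cap H^1_{\rm loc}((0,T];H)$. For $F=1_\omega v$ it satisfies \eqref{weak}. All the nonlinearities below vanish at $r=0$ and are locally Lipschitz in $r$, uniformly in $x$. For bounded data, Picard iteration therefore gives a unique local solution, which continues as long as it stays bounded.

\begin{lem}\label{comp}
Let $y_1,y_2$ solve \eqref{abs} on $[t_0,t_1]$ with sources $F_1,F_2$. Let $k\in C^1([t_0,t_1])$ satisfy $k(t_0)\ge\|y_1(t_0)-y_2(t_0)\|_\infty$. If
$$k'+g(x,y_1)-g(x,y_2)\ge F_1-F_2\quad\text{a.e. on }\{y_1-y_2>k\},$$
then $y_1-y_2\le k$. In particular, if $g$ is an absorption,
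\begin{equation}\label{contr}
\|y_1(t)-y_2(t)\|_\infty\le\|y_1(t_0)-y_2(t_0)\|_\infty+(t-t_0)\|F_1-F_2\|_\infty ,
\end{equation}
and solutions with bounded data are global.
\end{lem}

\begin{proof}
Test the difference of the equations with $\phi=(y_1-y_2-k)_+$. This gives $\frac d{dt}\int\phi^2dm\le0$, and $\phi(t_0)=0$. For \eqref{contr}, take $k$ equal to its right-hand side and use the monotonicity of $g$.
\end{proof}

We shall often use the Volterra operator
$$\V u(x)=\int_{[0,x)}(x-\xi)u(\xi)\,dm(\xi).$$
By \eqref{L}, $w=w(0)-\V(Lw)$ for $w\in D(L)$. The number $\V^n1(x)$ is the measure of the set $\{0\le\xi_1<s_1<\dots<\xi_n<s_n<x\}$, with $m$ in each $\xi_i$ and Lebesgue measure in each $s_i$. Keeping only the order of the $\xi_i$ and the order of the $s_i$, we obtain
\begin{equation}\label{volt}
\V^n1(x)\le\frac{\big(x\,m([0,x))\big)^n}{(n!)^2}.
\end{equation}
The equation $Y=A+\V g(\cdot,Y)$ is solved locally by Picard iteration. Its maximal solution $Y_A^-$ is continuous, convex and nondecreasing. Either it is finite on $[0,\alpha]$, or it tends to $+\infty$ at some $x_*\le\alpha$. Every statement about the left part of the rod has a mirror image on the right, which we use without comment.

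The two parts are joined inside $\omega$ as follows. Fix a smooth function $0\le\zeta\le1$ equal to $1$ near $[0,\alpha]$ and to $0$ near $[\beta,1]$. For $z^\pm\in\R$ and a bounded function $f$ on $[0,1]\setminus\omega$, set
$$\G(z^-,z^+,f)(x)=\zeta(x)\Big(z^-+\int_{[0,\alpha]}(x-\xi)_+f\,dm\Big)+(1-\zeta(x))\Big(z^++\int_{[\beta,1]}(\xi-x)_+f\,dm\Big).$$

\begin{lem}\label{glue}
The function $w=\G(z^-,z^+,f)$ belongs to $D(L)$ and satisfies $Lw=-f$ outside $\omega$. Moreover,
$$\|w\|_\infty+\|Lw\|_\infty\le C\big(|z^-|+|z^+|+\|f\|_\infty\big).$$
\end{lem}

\begin{proof}
Outside $\omega$ we have $w''=f\,m$. Both brackets are affine on $\omega$, so $w''$ is a bounded function there. Since $dx\le c_0^{-1}m$ on $\omega$, the measure $w''dx$ has a bounded density with respect to $m$. We conclude by \eqref{L}.
\end{proof}

\section{The sideways construction}\label{sec4}

In the next lemma and in the proof of Theorem \ref{thmB}, $g$ is as in that theorem. On $[0,\alpha]$, the equation with prescribed temperature $z(t)$ at the end $x=0$ reads
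\begin{equation}\label{side}
w=z+\V\big(\partial_tw+g(\cdot,w)\big).
\end{equation}
Write $u(t)=\int_\R\hat u(\tau)e^{i\tau t}d\tau$. Put $\sigma(x)=x+m([0,x))$ and, for $x\in[0,\alpha]$,
$$\|u\|_x=\int_\R|\hat u(\tau)|\exp\Big(|\tau|^{2/3}+\big(\sigma(\alpha)-\sigma(x)\big)|\tau|^{1/2}\Big)d\tau .$$
The exponent is subadditive in $\tau$, so $\|u_1u_2\|_x\le\|u_1\|_x\|u_2\|_x$.

\begin{lem}\label{sidelem}
\begin{enumerate}
\item[(a)] Let $z$ be real with $\|z\|_0\le A$, and let $Y$ solve $Y=A+\V g^\#(\cdot,Y)$. Then \eqref{side} has a real solution on $\R\times[0,\alpha]$ with $\|w(\cdot,x)\|_x\le Y(x)$. In particular,
\begin{equation}\label{gev}
|\partial_t^nw|\le Y(\alpha)\,C^n(n!)^{3/2}\qquad(n\ge0).
\end{equation}
\item[(b)] Let $J$ be a compact time interval. Two solutions of \eqref{side} on $J\times[0,\alpha]$ with the same $z$ coincide, provided that their $n$-th time derivatives are bounded by $C^{n+1}(n!)^{3/2}$ for all $n$.
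\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Step 1. The linear kernels.} For $\tau\in\R$, the equation $u=u_0+\V(i\tau u+F)$ with constant $u_0$ has the solution
$$u(x)=\psi(x,\tau)u_0+\int_{[0,x)}\Psi(x,\xi,\tau)F(\xi)\,dm(\xi),$$
where
$$\psi(x,\tau)=\sum_{n\ge0}(i\tau)^n\V^n1(x),\qquad\Psi(x,\xi,\tau)=\sum_{n\ge0}(i\tau)^n\V^n[(\cdot-\xi)_+](x).$$
The proof of \eqref{volt} gives
$$\V^n[(\cdot-\xi)_+](x)\le(x-\xi)\frac{\big((x-\xi)\,m((\xi,x))\big)^n}{(n!)^2}.$$
Since $\sum_n s^{2n}/(n!)^2\le e^{2s}$ and $2\sqrt{s_1s_2}\le s_1+s_2$, it follows that
\begin{equation}\label{ker}
|\psi(x,\tau)|\le e^{\sigma(x)|\tau|^{1/2}},\qquad|\Psi(x,\xi,\tau)|\le(x-\xi)\,e^{(\sigma(x)-\sigma(\xi))|\tau|^{1/2}}.
\end{equation}

\textbf{Step 2. Existence.} Put $w_0=0$ and $F_j(t,\xi)=g(\xi,w_j(t,\xi))$, and define
$$\hat w_{j+1}(\tau,x)=\psi(x,\tau)\hat z(\tau)+\int_{[0,x)}\Psi(x,\xi,\tau)\hat F_j(\tau,\xi)\,dm(\xi).$$
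The functions $w_j$ are real. The algebra property gives $\|F_j(\cdot,\xi)\|_\xi\le g^\#(\xi,\|w_j(\cdot,\xi)\|_\xi)$. By \eqref{ker},
$$\|w_{j+1}(\cdot,x)\|_x\le A+\int_{[0,x)}(x-\xi)\,g^\#\big(\xi,\|w_j(\cdot,\xi)\|_\xi\big)\,dm(\xi).$$
Hence $\|w_j(\cdot,x)\|_x\le Y(x)$ for all $j$, by induction. By (S), $Y$ is finite on $[0,\alpha]$.

In the same way, $e_j(x)=\|w_{j+1}(\cdot,x)-w_j(\cdot,x)\|_x$ satisfies $e_j\le\Lambda\V e_{j-1}$, where $\Lambda=\sup_\xi\partial_rg^\#(\xi,Y(\alpha))<\infty$. By \eqref{volt}, $\sum_je_j$ converges uniformly. The limit $w$ of the $w_j$ solves \eqref{side} and satisfies the stated bound. Estimate \eqref{gev} follows from $\sup_\tau|\tau|^ne^{-|\tau|^{2/3}}\le C^n(n!)^{3/2}$.

\textbf{Step 3. Uniqueness.} Set
$$N_\rho(u)=\sup_{t\in J}\sum_{n\ge0}\frac{\rho^n|u^{(n)}(t)|}{(n!)^{3/2}}.$$
This norm is submultiplicative, by the Leibniz rule. For small $\rho_0$, both solutions are bounded in $N_{\rho_0}$, uniformly in $x$. For $\rho_0/2\le\rho'<\rho\le\rho_0$,
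$$N_{\rho'}(u')\le\frac1{\rho'}\sup_n\Big[n^{3/2}(\rho'/\rho)^n\Big]N_\rho(u)\le C(\rho-\rho')^{-3/2}N_\rho(u).$$
Also, $g(x,\cdot)$ is Lipschitz on bounded sets for each $N_\rho$, uniformly in $x$ and $\rho$. Thus the difference $u$ of the two solutions satisfies
$$N_{\rho'}(u(\cdot,x))\le C(\rho-\rho')^{-3/2}\,\V[N_\rho(u)](x).$$
Apply this $n$ times with steps $\rho-\rho'=\rho_0/(2n)$. By \eqref{volt},
$$N_{\rho_0/2}(u(\cdot,x))\le C^{n+1}\frac{n^{3n/2}}{(n!)^2}\longrightarrow0 .\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
\textbf{Step 1. The temperatures at the ends.} Choose $h\le\min(T,1)$ such that the uncontrolled solution $y^\circ$ with datum $y_0$ exists on $[0,h]$. The map $w\mapsto g(\cdot,w)$ is analytic from $V=D(L^{1/2})$ to $H$. Solutions of a semilinear equation with a sectorial operator and an analytic nonlinearity are analytic in positive time \cite[Section 3.4]{He}. Hence $y^\circ$ and $y^*$ are analytic on $(0,h)$ with values in $V$.

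Fix a function $\chi$ of Gevrey order $5/4$, supported in $[-1/8,1/8]$ and equal to $1$ near $0$. Put $t_0=h/3$, $t_1=2h/3$ and
$$P(t,x)=\chi\Big(\frac{t-t_0}h\Big)y^\circ(t,x)+\chi\Big(\frac{t-t_1}h\Big)y^*(t,x).$$
The function $z=P(\cdot,0)$ is compactly supported and of Gevrey order $5/4$. Thus $|\hat z(\tau)|\le Ce^{-c|\tau|^{4/5}}$, and $\|z\|_0<\infty$.

Let $w$ be given on $\R\times[0,\alpha]$ by Lemma \ref{sidelem}(a). Define $w$ on $\R\times[\beta,1]$ in the same way, starting from $P(\cdot,1)$. By Lemma \ref{sidelem}(b), $w=y^\circ$ for $t$ near $t_0$, and $w=y^*$ for $t$ near $t_1$.

\textbf{Step 2. The control.} Outside $\omega$ put $f=\partial_tw+g(\cdot,w)+LP$. This function is smooth in $t$ with values in $L^\infty$, and it vanishes near $t_0$ and $t_1$. On $[t_0,t_1]$ define
$$y=P+\G(0,0,f).$$
On $[0,\alpha]$ we have $w-P=\V f$, and similarly on $[\beta,1]$. So $y=w$ outside $\omega$. By Lemma \ref{glue}, $Ly=-\partial_tw-g(\cdot,w)$ there. Therefore
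\begin{equation}\label{v}
v=\partial_ty+Ly+g(\cdot,y)
\end{equation}
is bounded and vanishes outside $\omega$. Moreover, $y=y^\circ$ near $t_0$ and $y=y^*$ near $t_1$. We extend $y$ by $y^\circ$ on $[0,t_0]$ and by $y^*$ on $[t_1,T]$, and we extend $v$ by zero.
\end{proof}

For a linear equation the construction is quantitative.

\begin{lem}\label{lin}
Let $g=a(x)r$ with $a\ge0$ bounded, and let $0<T\le1$. Every $y_0$ has a null control in time $T$ such that
$$\|v\|_\infty+\|y\|_\infty\le e^{C/T^4}\|y_0\|_\infty .$$
\end{lem}

\begin{proof}
By \eqref{volt}, condition (S) holds and $Y_A^-(\alpha)\le CA$. We follow the previous proof with $h=T$ and $y^*=0$. The spectral theorem for $L+a$ gives
$$\|\partial_t^ny^\circ(t)\|_\infty\le n!\,(C/T)^{n+1}\|y_0\|_\infty\qquad\text{for }T/8\le t\le T.$$
Hence $|z^{(n)}|\le(n!)^{5/4}(C/T)^{n+1}\|y_0\|_\infty$. Optimizing in $n$, we get $|\hat z(\tau)|\le C\|y_0\|_\infty e^{-c(T|\tau|)^{4/5}}$. This decay dominates the weight in $\|\cdot\|_0$ once $|\tau|\ge CT^{-6}$. Therefore $\|z\|_0\le e^{C/T^4}\|y_0\|_\infty$. The bound on $v$ now follows from \eqref{gev} with $n\le2$, Lemma \ref{glue} and \eqref{v}. The bound on $y$ follows from \eqref{contr}.
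\end{proof}

\section{Internal null controllability}\label{sec5}

We begin with the obstruction.

\begin{proposition}\label{nec}
Let $g$ be an absorption for which {\rm(S)} fails. There are $T_0>0$ and a constant initial datum such that $y(T)\ne0$ for every $T<T_0$ and every control.
\end{proposition}

\begin{proof}
Suppose that $Y=Y_A^-$ blows up at $x_*\le\alpha$. Let $y$ be any solution with $y_0=A$. Choose $\bar x<x_*$ with $Y(\bar x)>\|y\|_\infty$. The function $\phi=(y-Y)_+1_{[0,\bar x]}$ belongs to $H^1(0,1)$ and vanishes on $\omega$. Testing the equations of $y$ and $Y$ with $\phi$ gives
$$\frac12\frac d{dt}\int\phi^2dm+\int_0^1|\partial_x\phi|^2dx=-\int\big(g(x,y)-g(x,Y)\big)\phi\,dm\le0 .$$
Since $\phi(0)=0$, we get $\phi\equiv0$. The same argument applies to $-y$. Thus $|y|\le Y$ on $[0,x_*)$, whatever the control.

Blow-up requires $m([0,x_*))>0$. Fix $\xi_0<\xi_1<x_*$ with $m([0,\xi_0])>0$. Let $\phi_0$ equal $1$ on $[0,\xi_0]$, vanish on $[\xi_1,1]$, and be affine in between. Then
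$$\frac d{dt}\int y\phi_0\,dm=\frac{y(t,\xi_1)-y(t,\xi_0)}{\xi_1-\xi_0}-\int g(x,y)\phi_0\,dm\ge-C_0,$$
where $C_0>0$ does not depend on the control. Hence $\int y(T)\phi_0\,dm>0$ for $T<T_0=AC_0^{-1}\int\phi_0\,dm$.
\end{proof}

The next result is local. Its proof is a variant of the source term method of \cite{LTT}.

\begin{proposition}\label{loc}
Let $g$ be an absorption and $T>0$. There is $\varepsilon_T>0$ such that every $y_0$ with $\|y_0\|_\infty\le\varepsilon_T$ has a null control in time $T$ with $\|v\|_\infty\le1$.
\end{proposition}

\begin{proof}
We may assume $T\le1$. Put $Q=1+\kappa/2$. Divide $[0,T)$ into consecutive intervals $[t_n,t_{n+1})$, $n\ge0$, with lengths proportional to $Q^{-n/4}$. On each interval we apply the control of Lemma \ref{lin} for the linear equation with datum $y(t_n)$. This control and the linear solution $\bar y$ are bounded by
$$e_n=e^{BQ^n}\|y(t_n)\|_\infty,$$
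where $B$ does not depend on $n$ or $y_0$.

The function $\bar y$ solves the nonlinear equation with the additional source $g(\cdot,\bar y)-a\bar y$, and $\bar y(t_{n+1})=0$. If $e_n\le1$, then \eqref{zero} and \eqref{contr} give
$$e_{n+1}\le Ce^{BQ^{n+1}}e_n^{1+\kappa},$$
where we may take $C\ge1$. Choose $D$ with $\kappa D/2\ge\log C+BQ$. If $e_0\le e^{-D}$, then $e_n\le e^{-DQ^n}$ for all $n$, by induction. So the control is bounded by $1$ and $y(t_n)\to0$. By continuity, $y(T)=0$.
\end{proof}

We now turn to class (A). Its first feature is a bound on differences that does not depend on the data.

\begin{lem}\label{univ}
Let $g$ be an absorption of class {\rm(A)}. For every $h>0$ there is $K(h)<\infty$ with the following property. If two solutions have the same control on $(t_0,t)$ and $t\ge t_0+h$, then $\|y_1(t)-y_2(t)\|_\infty\le K(h)$.
\end{lem}

\begin{proof}
The derivative $\partial_rg(x,\cdot)$ is even and nondecreasing in $|r|$. Its integral over an interval of given length is therefore smallest when the interval is centered at $0$. Hence
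$$g(x,r)-g(x,r')\ge2g_0\Big(\frac{r-r'}2\Big)\qquad\text{for }r\ge r'.$$
By Lemma \ref{comp}, $|y_1-y_2|\le k$, where $k'=-2g_0(k/2)$ and $k(t_0)=\|y_1(t_0)-y_2(t_0)\|_\infty$. It suffices to choose $K(h)$ so that $\int_{K(h)}^\infty ds/(2g_0(s/2))<h$.
\end{proof}

Condition (S) lets us replace $K(h)$ by an arbitrarily small number.

\begin{lem}\label{forget}
Let $g$ be an absorption of class {\rm(A)} that satisfies {\rm(S)}, and let $h,\eta>0$. There is a bounded, time-independent control $v_*$ with the following property. If two solutions both have the control $v_*$, or both the control $-v_*$, on $(t_0,t_0+h)$, then
$$\|y_1(t_0+h)-y_2(t_0+h)\|_\infty\le\eta .$$
\end{lem}

\begin{proof}
Let $A\ge2K(h/2)$. Put $f=g(\cdot,Y_A^-)$ on $[0,\alpha]$ and $f=g(\cdot,Y_A^+)$ on $[\beta,1]$. By (S), $f$ is bounded, and $f\ge0$. The function $Y=\G(A,A,f)$ satisfies $Y\ge A$ on $[0,1]$ and coincides with $Y_A^\pm$ outside $\omega$. By Lemma \ref{glue}, $LY+g(\cdot,Y)=1_\omega v_*$ with $v_*$ bounded. So $Y$ is a steady state for the control $v_*$.

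Let $y$ be any solution with this control. By Lemma \ref{univ}, $|y-Y|\le K(h/2)$ on $[t_0+h/2,t_0+h]$, and so $y\ge A/2$ there. By convexity, the slopes of $g(x,\cdot)$ on $[A/2,\infty)$ are at least $\Lambda_A=2g_0(A/2)/A$. Lemma \ref{comp}, with $k'=-\Lambda_Ak$, gives
$$\|y(t_0+h)-Y\|_\infty\le K(h/2)\,e^{-\Lambda_Ah/2}.$$
The function $g_0(r)/r$ is nondecreasing, and it is unbounded by (A). Thus $\Lambda_A\to\infty$, and the right-hand side is at most $\eta/2$ for large $A$. The case of $-v_*$ follows because $g$ is odd.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
\textbf{Step 1. Reduction to finitely many conditions.} Consider any solution whose control vanishes on $(T/2,T)$. Comparing it with the zero solution in Lemma \ref{univ}, we get $\|y(t)\|_\infty\le K(T/4)$ for $t\ge3T/4$. Duhamel's formula on $(3T/4,T)$ and \eqref{smooth} then give
$$\|\partial_xy(T)\|_{L^2(0,1)}\le C_T .$$
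The constant $C_T$ depends neither on $y_0$ nor on the control used before $T/2$. Fix $n$ with $C_Tn^{-1/2}\le\varepsilon/2$. For every such solution,
\begin{equation}\label{net}
y(T,i/n)=0\ \text{ for }i=1,\dots,n\quad\Longrightarrow\quad\|y(T)\|_\infty\le\varepsilon/2 .
\end{equation}

\textbf{Step 2. An odd family of controls.} Divide $(0,T/2)$ into $n+1$ intervals $J_0,\dots,J_n$ of equal length $h$. Let $v_*$ be given by Lemma \ref{forget} for this $h$ and for $\eta=\varepsilon/2$. For $b\in[-1,1]^{n+1}$ put
$$v_b(t,x)=\sum_{j=0}^nb_j1_{J_j}(t)\,v_*(x).$$
Let $y_b$ be the solution with control $v_b$ and initial datum \emph{zero}. The map
$$b\longmapsto\big(y_b(T,i/n)\big)_{1\le i\le n}\in\R^n$$
is continuous by \eqref{contr}. It is odd because $g$ is odd.

The Borsuk--Ulam theorem states that a continuous odd map from the $n$-sphere to $\R^n$ has a zero. We apply it on the boundary of the cube. We obtain $b$ with $\max_j|b_j|=1$ such that, by \eqref{net}, $\|y_b(T)\|_\infty\le\varepsilon/2$.

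\textbf{Step 3. Arbitrary initial data.} Let $y$ be the solution with the same control $v_b$ and any datum $y_0$. Choose $j$ with $|b_j|=1$. By Lemma \ref{forget}, $\|y-y_b\|_\infty\le\varepsilon/2$ at the end of $J_j$. By \eqref{contr}, this bound persists up to time $T$. Hence $\|y(T)\|_\infty\le\varepsilon$.

\textbf{Step 4. Exact control.} Apply the above on $(0,T/2)$ with $\varepsilon=\varepsilon_{T/2}$. Then apply Proposition \ref{loc} on $(T/2,T)$. The resulting control is bounded independently of $y_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Necessity is Proposition \ref{nec}. In class (A), sufficiency is Theorem \ref{thmA}. In class (B) we have $g^\#=g$, and sufficiency is Theorem \ref{thmB} with $y^*=0$.
\end{proof}

\section{Explicit thresholds}\label{sec6}

In each case of Corollary \ref{cor1}, $g$ is an absorption of class (A) or (B). It therefore suffices to decide whether (S) holds. We write $Y=Y_A^-$.

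\begin{proof}[Proof of Corollary \ref{cor1}(a)]
Here $Y''=f(Y)$, $Y(0)=A$ and $Y'(0+)=g(0,A)$. The length of the maximal interval of this ordinary differential equation is
$$\int_0^\infty\frac{ds}{\sqrt{2F(A+s)-2F(A)+g(0,A)^2}} .$$
If $\int^\infty F^{-1/2}=\infty$, this length is infinite. Otherwise it tends to $0$ as $A\to\infty$, by dominated convergence, because $F(A+s)-F(A)\ge F(s)$ and $g(0,A)\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}(b)]
We restrict $m$ to $[0,\alpha]$ and put $\gamma=qd/(1+d)$. We must show that (S) holds if and only if $\gamma\le1$.

For $k\ge1$, let $I_k$ be the interval of $[0,\alpha]$ where $2^k\le\log Y<2^{k+1}$. Let $\Delta_k\le2^k$ be the increase of $\log Y$ over $I_k$. On $I_k$, the ratio $g(Y)/Y$ is comparable to $\lambda=2^{kq}$. Put $\rho=\lambda^{-1/(1+d)}$, so that $\lambda\rho^{1+d}=1$ and $\rho^{-d}=2^{k\gamma}$. We claim that
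\begin{equation}\label{delta}
c\,2^{k\gamma}m(I_k)-C\le\Delta_k\le C\,2^{k\gamma}m(I_k)+Ck,
\end{equation}
with constants independent of $k$ and $A$.

For the lower bound, take a maximal $3\rho$-separated subset of $I_k\cap\supp m$. It has at least $c\rho^{-d}m(I_k)$ points. All but at most two of these points $x$ satisfy $[x-\rho,x+2\rho]\subset I_k$. For them,
$$Y(x+2\rho)\ge\big(1+c\lambda\rho\,m([x-\rho,x+\rho])\big)Y(x-\rho)\ge(1+c')Y(x-\rho).$$
These intervals do not overlap, which gives the lower bound.

For the upper bound, put $E=Y+\rho Y'$, where $Y'(x)=\int_{[0,x)}g(Y)\,dm$. At the left end of $I_k$ we have $E\le C\lambda Y$. Cut $I_k$ into consecutive cells of length $\rho$, the last one possibly shorter. Each cell $J$ satisfies $\lambda\rho\,m(J)\le C$. By \eqref{volt}, applied on $J$, the function $E$ grows across $J$ by at most a fixed factor. Across a run of cells of total length $l$ that do not meet $\supp m$, it grows by a factor at most $1+l/\rho$.

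By regularity, an $s$-separated subset of $I_k\cap\supp m$ has at most $C(s^{-d}m(I_k)+1)$ points. With $s=\rho$, this bounds the number of cells that meet the support. With $s=2^j\rho$, it bounds the number of maximal empty runs of length at least $2^j\rho$. Hence the increase of $\log E$ over $I_k$ is at most
$$C\sum_{j\ge0,\ 2^j\rho\le1}\big((2^j\rho)^{-d}m(I_k)+1\big)\le C\rho^{-d}m(I_k)+Ck .$$
This proves \eqref{delta}.

Suppose that $\gamma\le1$ and that $Y$ blows up. Then $\Delta_k=2^k$ for large $k$, and \eqref{delta} gives $m(I_k)\ge c$ for large $k$. This is impossible, since $m$ is finite.

Suppose that $\gamma>1$ and that $Y$ is finite on $[0,\alpha]$ for $A=\exp(2^{k_0})$. Then \eqref{delta} gives $m([0,\alpha])\le C\sum_{k\ge k_0}2^{k(1-\gamma)}$. This is false for large $k_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}(c)]
In both variants $Y_A^+$ is constant on $[\beta,1]$, and the values $Y_k=Y(x_k)$ satisfy
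$$Y_k=A+\sum_{j<k}(x_k-x_j)m_jY_j^p .$$
Put $s_k=\log(1/(m_k\ell_k))$. We have $\log Y_{k+1}\ge p\log Y_k-s_k$. If $\sum p^{-k}s_k<\infty$ and $A$ is large, then $p^{-k}\log Y_k\ge1$ for all $k$. So (S) fails.

Now assume $\sum p^{-k}s_k=\infty$. Let $x_\infty=\lim x_k$ and
$$Z_k=A+\sum_{j<k}(x_\infty-x_j)m_jY_j^p\ge Y_k,\qquad b_k=\frac{m_k\ell_k}{1-\theta}\,Z_k^{p-1}.$$
Since $x_\infty-x_k\le\ell_k/(1-\theta)$, we have
$$Z_{k+1}\le(1+b_k)Z_k,\qquad b_{k+1}\le\theta^2(1+b_k)^{p-1}b_k .$$
Fix $\eta>0$ with $\theta(1+\eta)^{p-1}\le1$. If $b_k>\eta$ for all $k$, then $\log Z_{k+1}\le p\log Z_k-s_k+C$. This forces $p^{-k}\log Z_k\to-\infty$, which contradicts $Z_k\ge A$.

So $b_k\le\eta$ for some $k$. From that index on, $b_{k+1}\le\theta b_k$, and $(Z_k)$ is bounded. Thus $Y$ is bounded on $[0,x_\infty)$ and affine on $[x_\infty,\alpha]$, and (S) holds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
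Write $\mu=c\,m$. Assume (ii). For every $x_*\in(0,\alpha]$, the measure $\mu$ vanishes on some interval $(x_*-\eta,x_*)$. A stationary solution is affine there, so it cannot blow up at $x_*$. Hence (S) holds for $c\,f^\#$, for every real entire $f$ with $f(0)=0$. Theorem \ref{thmB} gives the last assertion.

Now let $f$ be any absorption, and let $\eta>0$. By Carleman's approximation theorem \cite{Ca}, every continuous function on $\R$ is a uniform limit on $\R$ of entire functions. So there is a real entire $\tilde f$ with $\tilde f(0)=0$ and $|f-\tilde f|\le\eta$ on $\R$. Take a control that drives $y_0$ to zero at time $T/2$ for the nonlinearity $c\tilde f$. The corresponding state solves the equation for $cf$ with an additional source bounded by $\eta\|c\|_\infty$. By \eqref{contr}, the same control gives $\|y(T/2)\|_\infty\le\eta T\|c\|_\infty$ for the nonlinearity $cf$. For small $\eta$, Proposition \ref{loc} yields (i).

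Conversely, suppose that $\Sigma\cap[0,\alpha]$ contains a strictly increasing sequence. Then there are intervals $I_1<I_2<\cdots$ in $[0,\alpha)$ with $\mu(I_k)>0$ and $l_k=\operatorname{dist}(I_k,I_{k+1})>0$. Choose odd integers $n_k\ge k$ with $2^{n_k}l_k\mu(I_k)\ge k+1$, and put
$$f(r)=\sum_{k\ge1}(2r/k)^{n_k}.$$
This is an entire absorption with $f(k)\ge2^{n_k}$. If $Y_1^-$ were finite on $[0,\alpha]$, induction would give $Y_1^-\ge k$ on $I_k$ for all $k$, a contradiction. So (S) fails, and (i) fails by Proposition \ref{nec}.
\end{proof}

\section{Conclusion and Perspectives}

For absorptions of class (A) or (B), and for any distribution of heat capacity outside the control region, a stationary barrier is the only obstruction to global null controllability in small time. The control problem is thus reduced to the blow-up problem for a scalar Volterra equation.

Several questions remain. We do not know whether (S) is sufficient for every absorption. In particular, Theorem \ref{main} does not cover a nonanalytic absorption in the bulk combined with linear conditions at the end masses. Our coefficients do not depend on time, so the bounded potentials of \cite{AJMZ} are not included. The proof of Theorem \ref{thmA} uses oddness in an essential way and does not reach nonzero targets. Finally, it would be interesting to find what replaces the well-ordering condition of Corollary \ref{cor2} in higher dimensions.

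\end{document}
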